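# When Does Collaboration Accelerate Interacting Spreading Processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two infections that make their hosts more susceptible to each other need not produce a faster outbreak, since whichever reaches a host first receives no help. We determine when they do on trees and on the square lattice, in the collaborative susceptible-infected model of Sun, Saad and Lokhov with uniform transmission probabilities. On Galton–Watson trees with finite mean offspring $b>1$ we obtain the exact exponential growth rate of the outbreak. For two symmetric processes it exceeds that of a single process if and only if infection by one multiplies the odds of acquiring the other by more than $(b+1)/2$, which is half the degree on a regular tree. We also find the growth rate on these trees for any number of exchangeable processes in continuous time. On the square lattice, the outbreak has a larger limit shape than the faster process alone if and only if both co-infection probabilities exceed both baseline probabilities. Arbitrarily weak collaboration therefore accelerates symmetric processes there. The same criterion holds in higher dimensions when the baseline probabilities are below the oriented percolation threshold.

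## I. Introduction

Diseases, products and opinions often spread on the same network and help one another. HIV raises the risk of tuberculosis, and buying a device makes its accessories more attractive. Anyone who must forecast or contain such an outbreak needs to know whether the interaction changes its speed, or only adds second infections behind a front that would have advanced anyway.

Sun, Saad and Lokhov [1] developed inference and optimization methods for a model in which two susceptible-infected (SI) processes each enter a node more easily when the other is present. Their seeding and vaccination tasks for this model optimize the expected number of nodes reached by at least one process within a time window. Collaboration affects this objective only indirectly, because a susceptible node is always infected with the baseline probabilities. For a lasting gain, the trailing process must keep catching up with the leading one and overtaking it. We ask when this happens often enough to change the leading-order growth of the outbreak.

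Work on collaborative spreading has mostly concerned thresholds and final sizes in models with recovery [2–5]. On trees it has found little effect. Grassberger et al. [6] observed that co-infections started from one node behave qualitatively like a single disease, and Ma et al. [7] proved that no amount of collaboration moves the survival threshold on Galton–Watson trees. In well-mixed models, co-infection is negligible at low prevalence and does not alter the initial invasion [8]. Effects on speed have been studied numerically on clustered networks [9], and accelerated fronts are known in deterministic reaction-diffusion systems [10,11]. For stochastic lattice models, Durrett and Yao [12] showed that strong symbiosis lowers the critical value of a contact process, leaving weak symbiosis open. We know of no earlier exact growth rate or sharp acceleration criterion for collaborative SI processes on trees or lattices.

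*Our first contribution is the exact growth rate on Galton–Watson trees, both for the model of Ref. [1] and for any number of exchangeable processes in continuous time.* The rate ignores collaboration up to an explicit threshold, beyond which the processes travel together and outgrow each of them alone. The two-process calculation uses the renewal method of pinning models [13]. The many-process calculation rests on an identity for average activation times, which resembles the center-of-mass property of rank-dependent diffusions [14].

*Our second contribution is a shape theorem on $\mathbb Z^d$, with a necessary and sufficient condition for acceleration when $d=2$ or the baseline probabilities are below the oriented percolation threshold.* Following van den Berg and Kesten [15], we collect many small gains along a geodesic of first-passage percolation. The additional difficulty is that each gain requires the other process to be at the right place at the right time.

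Section II defines the model. Sections III and IV state the results for trees and lattices, Sec. V applies them to vaccination, and Sec. VI lists open questions. The proofs are in the appendices.

## II. Model and Activation Times

Each node of a connected, locally finite graph has status $S$, $A$, $B$ or $AB$. At every discrete time step, a node carrying $A$ transmits it to each neighbor in status $S$ with probability $\alpha_A$, and to each neighbor in status $B$ with probability $\alpha_{AB}$. The corresponding probabilities for $B$ are $\alpha_B$ and $\alpha_{BA}$. All attempts are independent. We label the faster process $A$ and assume collaboration:

$$0<\alpha_B\le\alpha_A,\qquad \alpha_A\le\alpha_{AB}<1,\qquad \alpha_B\le\alpha_{BA}<1. \tag{1}$$

The processes are *symmetric* if $\alpha_A=\alpha_B$ and $\alpha_{AB}=\alpha_{BA}$. Initially one node has status $AB$ and all others have status $S$. Let $N(t)$ be the number of nodes not in status $S$ at time $t$. Its mean is the objective $\sum_i[1-P_S^i(t)]$ of Ref. [1].

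Write $\mathrm{Geo}(p)$ for the geometric law on $\{1,2,\dots\}$ with success probability $p$, with $\mathrm{Geo}(0)=\infty$. Define $\delta_A$ and $\delta_B$ by

$$1-\alpha_{AB}=(1-\alpha_A)(1-\delta_A),\qquad 1-\alpha_{BA}=(1-\alpha_B)(1-\delta_B).$$

Give every edge independent weights $w^X\sim\mathrm{Geo}(\alpha_X)$ and $\tilde w^X\sim\mathrm{Geo}(\delta_X)$ for $X=A,B$. By lack of memory, the activation times away from the seed can be realized as

$$\tau_i^A=\min_{j\in\partial i}\min\left\{\tau_j^A+w_{ij}^A,\ \max(\tau_j^A,\tau_i^B)+\tilde w_{ij}^A\right\}, \tag{2}$$

and likewise with $A$ and $B$ exchanged. The second term is an additional clock, which starts once $j$ carries $A$ and $i$ carries $B$.

Let $\tau_i^X(y)$ be the times obtained from the same weights with the seed at $y$. Equation (2) is monotone and commutes with time shifts, so induction on the value of $\tau_i^X(y)$ gives

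$$\tau_i^X\le\max(\tau_y^A,\tau_y^B)+\tau_i^X(y). \tag{3}$$

The same induction compares any two finite initial conditions that each contain both processes: their activation times differ by at most a finite random constant. The almost sure limits in Theorems 1 and 3 therefore hold for all such initial conditions.

## III. Growth on Trees

In this section the graph is a Galton–Watson tree with mean offspring $b\in(1,\infty)$, seeded at the root. Expectations include the randomness of the tree. A regular tree of degree $k$ corresponds to $b=k-1$, since the extra branch at the root does not affect growth rates.

### A. Two processes

Alone, process $A$ grows by the factor $\rho_A=1+(b-1)\alpha_A$ per step. For $\rho\ge\rho_A$, let $h_A(\rho)$ and $h_B(\rho)$ be the smaller roots of

$$\begin{aligned}(1-\alpha_A+b\alpha_Ah_A)(1-\alpha_{BA}+\alpha_{BA}/h_A)&=\rho,\\ (1-\alpha_B+b\alpha_Bh_B)(1-\alpha_{AB}+\alpha_{AB}/h_B)&=\rho.\end{aligned} \tag{4}$$

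The left sides are strictly convex on $(0,\infty)$, diverge at both ends, and are at most $\rho_A$ at $1$. Hence these roots lie in $(0,1]$ and decrease continuously with $\rho$. Set

$$F(\rho)=(1-\alpha_A)(1-\alpha_B)+b\alpha_A\alpha_B+b\alpha_A(1-\alpha_B)h_A(\rho)+b\alpha_B(1-\alpha_A)h_B(\rho).$$

For each of the four probabilities, write $o_X=\alpha_X/(1-\alpha_X)$ for its odds.

**Theorem 1.** *Assume (1). Let $\rho_*=\rho_A$ if $F(\rho_A)\le\rho_A$, and otherwise let $\rho_*>\rho_A$ be the unique solution of $F(\rho)=\rho$. Then $[\mathbb EN(t)]^{1/t}\to\rho_*$, and $N(t)^{1/t}\to\rho_*$ almost surely when the tree is infinite. Moreover, $\rho_*>\rho_A$ if and only if*

$$o_B\,[\,b\,h_B(\rho_A)-1\,]>\max(b\,o_A-o_{BA},\,0). \tag{5}$$

*For symmetric processes this condition is*

$$\frac{o_{AB}}{o_A}>\frac{b+1}{2}. \tag{6}$$

The proof is in Appendix A. The threshold (6) diverges with the degree, in agreement with the absence of an early effect in well-mixed populations.

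We also show there that (5) holds whenever $\alpha_{AB}>\alpha_A$ and $o_{BA}\ge b\,o_A$, however small $\alpha_B>0$ is. A partner that can barely spread by itself can thus raise the growth rate of the main process.

### B. Many processes

Now let $q$ processes spread in continuous time, all starting at the root. Each crosses an edge at rate $\lambda_m>0$ when the target carries $m$ other processes. No ordering of the rates is assumed. For $1\le k\le q$, let $r_k>0$ solve

$$\prod_{m=0}^{k-1}\left(1+\frac{r_k}{k\lambda_m}\right)=b. \tag{7}$$

**Theorem 2.** *Let $r_*=\max_{k\le q}r_k$. Then $t^{-1}\ln\mathbb EN(t)\to r_*$, and $t^{-1}\ln N(t)\to r_*$ almost surely when the tree is infinite.*

*In particular, suppose $\lambda_m=\chi\lambda_0$ for all $m\ge1$. Two processes exceed the single-process rate $r_1=(b-1)\lambda_0$ if and only if $\chi>(b+1)/2$. Some finite number of processes exceeds it if and only if*

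$$\chi>\frac{b-1}{\ln b}. \tag{8}$$

One can read $r_k$ as the growth rate of a group of $k$ processes that stay together. The outbreak is carried by the most productive group, which need not contain all the processes. Adding partners lowers the threshold from the arithmetic mean of $1$ and $b$ towards their logarithmic mean, but never below it. The proof is in Appendix B.

## IV. Growth on Lattices

Let the graph be $\mathbb Z^d$ with $d\ge2$, seeded at the origin. A growing set has *limit shape* $\mathcal K$ if, almost surely, for every $\epsilon>0$ and all large $t$ it contains $(1-\epsilon)t\mathcal K\cap\mathbb Z^d$ and is contained in $(1+\epsilon)t\mathcal K$. Process $A$ alone has a deterministic limit shape $\mathcal B_A$ [16]. Let $\vec p_c(d)$ be the critical probability of oriented bond percolation.

**Theorem 3.** *Assume (1). The set of infected nodes has a deterministic compact convex limit shape $\mathcal K\supseteq\mathcal B_A$. In particular $N(t)/t^d\to\operatorname{vol}\mathcal K$, almost surely and in mean.*

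1. *If $\min(\alpha_{AB},\alpha_{BA})\le\alpha_A$, then $\mathcal K=\mathcal B_A$.*
2. *If $\min(\alpha_{AB},\alpha_{BA})>\alpha_A$ and $\alpha_A<\vec p_c(d)$, then $\mathcal B_A$ lies in the interior of $\mathcal K$. The sets of nodes carrying $A$, carrying $B$, and carrying both all have limit shape $\mathcal K$.*
3. *If $\min(\alpha_{AB},\alpha_{BA})>\alpha_A$ and $d=2$, then $\operatorname{vol}\mathcal K>\operatorname{vol}\mathcal B_A$, whatever the value of $\alpha_A$.*

Part 2 cannot extend to $\alpha_A>\vec p_c(d)$, where $A$ already advances one edge per step in some directions.

The contrast with trees has a geometric explanation. In both settings $A$ advances along paths on which its transmissions are unusually fast. On a tree, $B$ can follow only along that same path, so it needs a substantial advantage to keep up. On a lattice, $B$ can choose its own fast path through the region that $A$ has infected, and any advantage keeps it close. It then overtakes $A$ at a positive density of places, and $A$ gains time at some of them. Appendices C and D contain the proof.

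## V. Consequences for Vaccination

In Ref. [1], a dose $v$ of vaccine against $B$ replaces $\alpha_B$ and $\alpha_{BA}$ by $\alpha_B-v$ and $\alpha_{BA}-v$. Suppose every node receives the same dose $v<\alpha_B$, so that (1) still holds.

On the square lattice with $\alpha_{AB}>\alpha_A$, Theorem 3 shows that the outbreak returns to the limit shape of $A$ alone exactly when

$$v\ge\alpha_{BA}-\alpha_A.$$

On a tree, it returns to the growth rate of $A$ alone exactly when the reduced probabilities violate (5). In both cases any further dose has no effect at leading order.

For example, the benchmark vaccination experiments of Ref. [1] use $\alpha_A=\alpha_B=0.4$ and $\alpha_{AB}=\alpha_{BA}=0.9$. The odds ratio is $13.5$, so on a tree the vaccine can lower the growth rate only if $b<26$. For $b=2$ the unvaccinated growth factor is $\rho_*\approx1.4885$, against $\rho_A=1.4$.

## VI. Summary and Future Work

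Collaboration can increase the asymptotic speed of an outbreak even though it never assists a first infection. For symmetric processes, it must exceed an explicit threshold to do so on a branching tree, while any amount suffices on the square lattice.

One lattice case remains undecided: $d\ge3$ with $\min(\alpha_{AB},\alpha_{BA})>\alpha_A\ge\vec p_c(d)$. By Proposition 8 below, it would suffice to find one direction in which geodesics of $A$ use, on average, linearly many edges of weight at least two. It would also be interesting to allow recovery, and to treat finite random networks at times when long loops bring separate branches of the outbreak into contact.

## Appendix A: Growth Rate of Two Processes on Trees

We use the following standard results on branching processes [17,18].

**Fact 4.** *On the event that a Galton–Watson tree of mean $b\in(1,\infty)$ is infinite, its $n$th generation almost surely has size $b^{n+o(n)}$. If the edges have i.i.d. positive lengths $W$ and $b\,\mathbb Ee^{-rW}=1$, then on the same event the number of nodes within distance $t$ of the root is almost surely $e^{rt+o(t)}$.*

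### 1. The gap along a ray

A node can receive a process only from its parent, so the dynamics along a ray from the root is autonomous. Let $X_t$ and $Y_t$ be the depths reached on an infinite ray by $A$ and $B$. Then

$$\mathbb EN(t)=\sum_{n\ge0}b^n\,\mathbb P[\max(X_t,Y_t)\ge n]\le\frac b{b-1}\,\mathbb E\,b^{\max(X_t,Y_t)}. \tag{A1}$$

The gap $g=X_t-Y_t$ is a Markov chain. Let $K$ be its kernel with a factor $b$ attached to every step that increases $\max(X_t,Y_t)$. For $g\ge1$,

$$\begin{aligned}K(g,g+1)&=b\alpha_A(1-\alpha_{BA}),\\ K(g,g-1)&=(1-\alpha_A)\alpha_{BA},\\ K(g,g)&=(1-\alpha_A)(1-\alpha_{BA})+b\alpha_A\alpha_{BA}.\end{aligned}$$

The entries for $g\le-1$ follow by reflection and exchange of $A$ and $B$. At zero,

$$K(0,1)=b\alpha_A(1-\alpha_B),\qquad K(0,-1)=b\alpha_B(1-\alpha_A),$$
$$K(0,0)=(1-\alpha_A)(1-\alpha_B)+b\alpha_A\alpha_B.$$

The last expectation in (A1) equals $\sum_gK^t(0,g)$.

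Fix $\rho\ge\rho_A$ and discount each step by $1/\rho$. By first-step decomposition, the total weight of paths from $1$ stopped on reaching $0$ is the least nonnegative solution of

$$\rho h=K(1,0)+K(1,1)h+K(1,2)h^2.$$

This is the first equation of (4), so the weight is $h_A(\rho)$. From $-1$ it is $h_B(\rho)$. First returns to zero therefore have total weight $F(\rho)/\rho$, and

$$\sum_{t\ge0}\rho^{-t}K^t(0,0)=\sum_{n\ge0}[F(\rho)/\rho]^n. \tag{A2}$$

For $\rho>\rho_*$ this series converges. The row sums of $K$ are at most $\rho_A<\rho$ away from zero, and at most $b$ at zero. Splitting each path at its last visit to zero shows that $\sum_{t,g}\rho^{-t}K^t(0,g)<\infty$. Hence $\sum_t\rho^{-t}\mathbb EN(t)<\infty$, which proves the upper bound both in mean and almost surely.

### 2. The acceleration criterion

At $\rho=\rho_A$, the first equation of (4) has roots $1$ and $o_{BA}/(b\,o_A)$. Thus $b\,o_A[1-h_A(\rho_A)]=\max(b\,o_A-o_{BA},0)$. Direct expansion gives

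$$\frac{F(\rho_A)-\rho_A}{(1-\alpha_A)(1-\alpha_B)}=o_B[b\,h_B(\rho_A)-1]-b\,o_A[1-h_A(\rho_A)],$$

which proves (5). In the symmetric case $b\,h_B(\rho_A)=\min(b,o_{AB}/o_A)$, and (5) reduces to (6).

The left side of the second equation of (4) equals $1+(b-1)\alpha_{AB}$ at $h_B=1/b$, and is at most $\rho_A$ at $h_B=1$. By convexity, $b\,h_B(\rho_A)>1$ if and only if $\alpha_{AB}>\alpha_A$. This proves the sufficient condition stated after Theorem 1, and shows that (5) requires $\alpha_{AB}>\alpha_A$.

The left side of (5) is at most $(b-1)o_A$, so (5) also requires $\alpha_{BA}>\alpha_A$. Consequently, when $\rho_*>\rho_A$, the unweighted gap drifts towards zero from both sides and visits zero infinitely often.

### 3. The lower bound

By (2), the outbreak contains that of $A$ alone. Fact 4 with $W\sim\mathrm{Geo}(\alpha_A)$ therefore gives the lower bound $\rho_A$.

Suppose now that $\rho_*>\rho_A$, and fix $\rho\in(1,\rho_*)$. The series (A2) diverges at $\rho_*$, so $K^L(0,0)>\rho^L$ for some $L\ge1$.

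Reveal the children of a node only when it is first infected. Call an edge *fresh* when its parent end has status $AB$ and its child end has status $S$. Distinct fresh edges lead into disjoint unexplored subtrees, which evolve as independent copies of one system.

Starting from one fresh edge, the mean number of fresh edges $L$ steps later is

$$\sum_nb^n\,\mathbb P[X_L=Y_L=n]=K^L(0,0).$$

Iterating every $L$ steps gives an embedded Galton–Watson process with this mean. It survives with some probability $p>0$, and then grows as in Fact 4. Each fresh edge independently infects its child end in the next step with probability at least $\alpha_A$. By Chebyshev's inequality and the Borel–Cantelli lemma, survival therefore implies, almost surely, the event

$$\mathcal E=\{\liminf_t N(t)^{1/t}\ge\rho\}.$$

If the tree is infinite, fix one of its infinite rays. The gap on that ray vanishes infinitely often, so fresh edges exist at infinitely many times. At each such time the conditional probability of $\mathcal E$, given the exploration so far, is at least $p$. Lévy's zero-one law shows that $\mathcal E$ holds almost surely when the tree is infinite.

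Letting $\rho\uparrow\rho_*$ proves the almost sure lower bound. The lower bound in mean follows because the tree is infinite with positive probability. ∎

## Appendix B: Growth Rate of Many Processes on Trees

### 1. Average activation times

Consider a node and one of its children. Let $t_1\le\dots\le t_q$ be the node's ordered activation times, with $t_{q+1}=\infty$, and put $a_k=(t_1+\dots+t_k)/k$. Let $n(s)$ be the number of processes it carries at time $s$. Primes denote the same quantities for the child.

The child's processes form a subset of its parent's, so $n'$ increases by one at rate $\lambda_{n'}(n-n')$. We realize this by giving each edge independent exponential variables $\xi_m$ of rates $\lambda_m$. The count $n'$ leaves the value $m$ when $\int\mathbb 1[n'=m](n-m)\,ds$ reaches $\xi_m$. Writing $W_k=\xi_0+\dots+\xi_{k-1}$, we obtain

$$\begin{aligned}k(a_k'-a_k)&=\int_0^\infty[\min(n,k)-\min(n',k)]\,ds\\ &=\sum_{m<k}\int_0^\infty\mathbb 1[n'=m]\,[\min(n,k)-m]\,ds\ \le\ W_k.\end{aligned} \tag{B1}$$

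Equality holds if $t_k'\le t_{k+1}$. Since $t_j'\ge t_j$ for all $j$, (B1) also gives $t_k'-t_k\le W_k$. Therefore

$$a_k'-a_k=W_k/k\quad\text{whenever}\quad W_k\le t_{k+1}-t_k. \tag{B2}$$

At any node, $t_1\le a_k$, and by (B1) $a_k$ is at most the sum of the i.i.d. lengths $W_k/k$ along the path from the root. Equation (7) says that $b\,\mathbb Ee^{-r_kW_k/k}=1$. Fact 4 thus gives the lower bound $r_k$ for every $k$, almost surely and hence in mean.

### 2. The upper bound

Fix $r>r_*$. By dominated convergence we can choose $M$ so large that

$$\kappa=\max_k\mathbb E\exp\left(-\frac rkW_k\mathbb 1[W_k\le M]\right)+qe^{-rM}<\frac1b.$$

Set $C_1=0$ and $C_{k+1}=k(C_k+M)+M$, and define

$$\Phi=\sum_{k=1}^qe^{-r(a_k-C_k)}\ \ge\ e^{-rt_1}.$$

Call $k$ *leading* if $a_k-C_k\le a_j-C_j+M$ for all $j$. We claim that a leading index satisfies $t_{k+1}-t_k\ge M$.

This is clear for $k=q$. For $k<q$, taking $j=1$ gives $a_k-t_1\le C_k+M$, whence

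$$t_k-a_k\le(k-1)(a_k-t_1)\le(k-1)(C_k+M).$$

Taking $j=k+1$ gives $t_{k+1}-a_k\ge a_{k+1}-a_k\ge C_{k+1}-C_k-M$. Subtracting the two bounds proves the claim.

By (B2), each leading index has $a_k'-a_k\ge W_k\mathbb 1[W_k\le M]/k$. Each other term of $\Phi$ is at most $e^{-rM}\Phi$ and cannot increase from parent to child. Hence $\mathbb E[\Phi'\mid t_1,\dots,t_q]\le\kappa\Phi$, and

$$\mathbb EN(t)\le e^{rt}\,\Phi_{\rm root}\sum_{n\ge0}(b\kappa)^n=O(e^{rt}).$$

Markov's inequality at integer times, the Borel–Cantelli lemma and the monotonicity of $N$ give the almost sure upper bound.

### 3. The thresholds

If $\lambda_m=\chi\lambda_0$ for $m\ge1$, then $r_k>r_1$ exactly when

$$\left(1+\frac{b-1}k\right)\left(1+\frac{b-1}{k\chi}\right)^{k-1}<b. \tag{B3}$$

For $k=2$ this is $\chi>(b+1)/2$. As $k\to\infty$ the left side tends to $e^{(b-1)/\chi}$, so (8) is sufficient.

If (8) fails, then $(b-1)/\chi\ge y$, where $y=\ln b$. The logarithm of the left side of (B3) is then at least

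$$\ln\left(1+\frac{e^y-1}k\right)+(k-1)\ln\left(1+\frac yk\right).$$

This expression vanishes at $y=0$. Its derivative is $\frac{e^y}{k-1+e^y}+\frac{k-1}{k+y}$, which is at least $1$ because $e^y\ge1+y$. The expression is thus at least $y$, and (B3) fails for every $k$. ∎

## Appendix C: Limit Shapes on Lattices

### 1. Results from first-passage percolation

Write $|x|$ for the $\ell^1$ norm. Given edge weights, the passage time between two nodes is the least total weight of a path joining them, and a minimizing path is a *geodesic*. Let $T_p$ be the passage time for i.i.d. $\mathrm{Geo}(p)$ weights, where $0<p<1$.

**Fact 5** (shape and concentration [16,19,20]). *There is a norm $\mu_p$, nonincreasing in $p$, such that $|x|\le\mu_p(x)\le|x|/p$ and $\mathbb ET_p(0,nx)/n\to\mu_p(x)$. For every $\epsilon>0$ there are $c,C>0$ such that, for all $L$,*

$$\max_{|x|\le L}\mathbb P\big[\,|T_p(0,x)-\mu_p(x)|>\epsilon L\,\big]\le Ce^{-c\sqrt L}.$$

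**Fact 6** (Andjel and Vares [21, Theorem 2.3]). *If $p<\vec p_c(d)$, there is $a>0$ such that, with probability tending to one as $|x|\to\infty$, every geodesic from $0$ to $x$ has at least $a|x|$ edges of weight at least two.*

**Fact 7** (Marchand [22]). *Let $d=2$. If two distinct weight laws on $[1,\infty)$ with finite means are stochastically ordered, then their time constants $\lim_n\mathbb ET(0,ne_1)/n$ are strictly ordered.*

For $X=A,B$, write $T_X$ for the passage time of the weights $w^X$, $\mu_X$ for its norm, and $\mathcal B_X$ for the unit ball of that norm.

### 2. Existence of the shape

Let $T_*(y,x)=\max\{\tau_x^A(y),\tau_x^B(y)\}$. By (3), $T_*$ satisfies the triangle inequality. It is translation covariant and obeys

$$|x-y|\le T_*(y,x)\le\max\{T_A(y,x),T_B(y,x)\}.$$

Kingman's subadditive ergodic theorem gives $T_*(0,nx)/n\to\mu_*(x)$ almost surely for each $x\in\mathbb Z^d$. The deterministic limit is subadditive, homogeneous and reflection invariant. It therefore extends to a norm, whose unit ball we call $\mathcal B_*$.

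Fact 5 and the Borel–Cantelli lemma show that, almost surely and for every fixed $C$,

$$T_X(y,x)=\mu_X(x-y)+o(n)\quad\text{uniformly over }|x|,|y|\le Cn. \tag{C1}$$

For any $\epsilon>0$, every large $x$ is within $\epsilon|x|$ of a multiple $x'$ of one of finitely many integer vectors. By the triangle inequality and (C1), $T_*(0,x)$ and $T_*(0,x')$ differ by $O(\epsilon|x|)$. Hence $T_*(0,x)=\mu_*(x)+o(|x|)$ almost surely.

Next we claim that

$$\tau_x^A=\min_y\,[\,T_*(0,y)+T_A(y,x)\,]. \tag{C2}$$

The inequality $\le$ follows from (2). For the converse, trace the minimum in (2) backwards from $x$ for as long as it is attained by a baseline weight. We stop at the origin, or at a node $y$ where only an additional clock attains it. In the latter case $\tau_y^A>\tau_y^B$. In both cases $\tau_y^A=T_*(0,y)$, which proves (C2).

Only nodes with $|y|\le T_A(0,x)=O(|x|)$ can attain the minimum. Therefore

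$$\tau_x^A=\nu(x)+o(|x|),\qquad \nu(x)=\min_{y\in\mathbb R^d}[\mu_*(y)+\mu_A(x-y)].$$

The unit ball of the norm $\nu$ is

$$\mathcal K=\operatorname{conv}(\mathcal B_*\cup\mathcal B_A). \tag{C3}$$

In the same way, $B$ has limit shape $\operatorname{conv}(\mathcal B_*\cup\mathcal B_B)\subseteq\mathcal K$. Thus $\mathcal K$ is the limit shape of the outbreak. Convergence of $N(t)/t^d$ in mean follows from $N(t)\le(2t+1)^d$.

By (2), $\tau^X$ is at least the passage time for the weights $\min(w^X,\tilde w^X)$. These are $\mathrm{Geo}(\alpha_{AB})$ for $A$ and $\mathrm{Geo}(\alpha_{BA})$ for $B$. Hence $\mu_*\ge\mu_p$ with $p=\min(\alpha_{AB},\alpha_{BA})$. If $p\le\alpha_A$, then $\mathcal B_*\subseteq\mathcal B_A$, and (C3) proves part 1 of Theorem 3.

### 3. Strict enlargement

Let $\gamma$ be a geodesic for $w^A$ from $0$ to $x$, with ties broken by a fixed rule. Call an edge *slow* if $w^A\ge2$ on it. The next proposition is proved in Appendix D.

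**Proposition 8.** *Assume (1) and $\min(\alpha_{AB},\alpha_{BA})>\alpha_A$. For every $a>0$ there is $c>0$ with the following property. If $|x|$ is sufficiently large and the expected number of slow edges of $\gamma$ is at least $a|x|$, then*

$$\mathbb E\tau_x^A\le\mathbb ET_A(0,x)-c|x|.$$

Suppose $\alpha_A<\vec p_c(d)$. By Fact 6 the proposition applies to all large $x$ with one value of $a$. Fatou's lemma gives $\nu(x)\le\mu_A(x)-c|x|$ for integer $x$, and hence for all $x$ by homogeneity and continuity. So $\mathcal B_A$ lies in the interior of $\mathcal K$.

By (C3), all extreme points of $\mathcal K$ then belong to $\mathcal B_*$, and $\mathcal K=\mathcal B_*$. This proves part 2.

Suppose instead that $d=2$. Adding one to the weight of every slow edge raises the passage time by at most the number of slow edges of $\gamma$. By Fact 7, it strictly raises the time constant in direction $e_1$. The proposition therefore applies to $x=ne_1$, and gives $\nu(e_1)<\mu_A(e_1)$. A convex body properly containing another has larger volume, which proves part 3. ∎

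## Appendix D: Gains Along a Geodesic

We prove Proposition 8. All constants below are chosen before $x$.

### 1. Independent sources of randomness

Since $\alpha_{BA}>\alpha_A$, we can choose $\eta\in(0,\alpha_B)$ so small that

$$\beta=1-\frac{1-\alpha_{BA}}{1-\eta}>\alpha_A.$$

Write $w^B=\min(u,u')$ with independent geometric weights $u$ and $u'$, where $u\sim\mathrm{Geo}(\eta)$. Then $z=\min(u',\tilde w^B)$ is $\mathrm{Geo}(\beta)$. By (2), $B$ can traverse any path $\pi$ in time at most $u(\pi)$. Once all nodes of $\pi$ carry $A$, it can traverse $\pi$ in time at most $z(\pi)$. We use $z$ for following $A$ and reserve $u$ for overtaking it.

For bookkeeping, define $\delta>0$ by $(1-\alpha_A)(1-\delta)=1-\beta$. Take further independent weights $w^\circ\sim\mathrm{Geo}(\delta)$, which play no part in the dynamics. Then $w'=\min(w^A,w^\circ)$ is also $\mathrm{Geo}(\beta)$.

Call an edge of $\gamma$ *marked* if it is slow and $w^\circ=1$ on it. The expected number of marked edges is at least $\delta a|x|$.

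### 2. Good and bad segments

Fix $\epsilon\in(0,1)$ so small that

$$\frac1{\alpha_A}\left(2\epsilon+\frac{2\sqrt{8\epsilon}}\beta\right)\le\frac{\delta a}2. \tag{D1}$$

Cut $\gamma$ into consecutive segments $\gamma_0,\dots,\gamma_{m-1}$ of $L$ edges each, leaving fewer than $L$ edges at the end. Segment $\gamma_j$ runs from $y_j$ to $y_{j+1}$. Let $t_j=w^A(\gamma_j)$ and $Z_j=z(\gamma_j)$, and let $H_j$ be its number of marked edges. Since weights are at least one, $L\,\mathbb Em\le\mathbb ET_A(0,x)\le|x|/\alpha_A$.

Put $R=\lceil L/\beta\rceil+L$. Given an integer $J$, call segment $j$ *good* if the following hold, and *bad* otherwise.

- (G1) $w'(\gamma_j)\ge\mu_\beta(y_{j+1}-y_j)-\epsilon L$.
- (G2) Some path $\pi_j$ from $y_j$ to $y_{j+1}$ has $z(\pi_j)\le\mu_\beta(y_{j+1}-y_j)+\epsilon L$.
- (G3) Every edge inside the $\ell^1$ ball of radius $R$ about $y_j$ has $w^A\le J$.

**Lemma 9.** *We can choose $L$, and then $J$, so that the expected number of bad segments is at most $3\epsilon\,\mathbb Em+4$ for every $x$.*

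*Proof.* The weights $z$ are independent of $\gamma$. By Fact 5, for large $L$ the expected number of violations of (G2) is at most $\epsilon\,\mathbb Em$.

Consider the event that $m=k$ and more than $\epsilon k$ segments violate (G1). There are at most $(2L+1)^{dk}$ choices of endpoints and $2^k$ choices of violating segments. Fix these choices. For each violating $j$, some $L$-edge path from $y_j$ to $y_{j+1}$ has $w'$-weight below $\mu_\beta(y_{j+1}-y_j)-\epsilon L$. These events occur on disjoint sets of edges, because $\gamma$ is self-avoiding. The van den Berg–Kesten–Reimer inequality [23] and Fact 5 bound the total probability by

$$\left[2(2L+1)^d\big(Ce^{-c\sqrt L}\big)^\epsilon\right]^k\le2^{-k}$$

for large $L$. The expected number of violations of (G1) is thus at most $\epsilon\,\mathbb Em+\sum_kk2^{-k}=\epsilon\,\mathbb Em+2$.

Now fix $L$. Let $p_J$ be the probability that (G3) fails about a fixed node, so that $p_J\to0$ as $J\to\infty$. Among $\epsilon k$ or more distinct nodes, at least $\epsilon k/(4R+1)^d$ have pairwise disjoint balls of radius $R$. The same union bound, now with independence, gives

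$$\left[2(2L+1)^d\,p_J^{\,\epsilon/(4R+1)^d}\right]^k\le2^{-k}$$

for large $J$. So (G3) also contributes at most $\epsilon\,\mathbb Em+2$. ∎

For large $|x|$, the expected number of bad segments is at most $4\epsilon|x|/(\alpha_AL)$. Given $\gamma$, each $Z_j$ has second moment at most $2L^2/\beta^2$. The Cauchy–Schwarz inequality yields

$$\mathbb E\sum_{j\text{ bad}}Z_j\le\frac{\sqrt{8\epsilon}}{\alpha_A\beta}\,|x|. \tag{D2}$$

### 3. The lag of the trailing process

Put $\Lambda=JR$. We bound the lag of $B$ by a queueing recursion of Lindley's type [24]:

$$D_0=\Lambda,\qquad D_{j+1}=\begin{cases}\max(\Lambda,\ D_j-H_j+2\epsilon L),&j\text{ good},\\ D_j+Z_j,&j\text{ bad}.\end{cases}$$

We claim that, for every $s$,

$$\tau_{y_j}^A\le s,\ \ \tau_{y_j}^B\le s+D_j\quad\Longrightarrow\quad\tau_{y_{j+1}}^A\le s+t_j,\ \ \tau_{y_{j+1}}^B\le s+t_j+D_{j+1}. \tag{D3}$$

The bound for $A$ is immediate. If $j$ is bad, then at time $s+t_j+D_j$ all of $\gamma_j$ carries $A$ and $y_j$ carries $B$. Process $B$ crosses $\gamma_j$ within a further time $Z_j$, as required.

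If $j$ is good, $\pi_j$ has at most $R$ edges by (G2). By (G3), all its nodes carry $A$ by time $s+\Lambda\le s+D_j$. On each marked edge $w'\le w^A-1$, so (G1) and (G2) give

$$z(\pi_j)\le w'(\gamma_j)+2\epsilon L\le t_j-H_j+2\epsilon L.$$

Sending $B$ along $\pi_j$ proves (D3).

Call segment $j$ *close* if $D_j\le\Lambda+L$. Every good segment has $D_{j+1}-D_j\le2\epsilon L$. A good segment that is not close has $D_{j+1}-D_j=2\epsilon L-H_j$, because $H_j\le L$. Summing the increments and using $D_m\ge D_0$, we find

$$\sum_{j\text{ good, not close}}H_j\le2\epsilon Lm+\sum_{j\text{ bad}}Z_j.$$

Bad segments satisfy $H_j\le L\le Z_j$. By (D1) and (D2), the segments that are not close therefore contain at most $\delta a|x|/2$ marked edges on average. Hence

$$\mathbb E\sum_{j\text{ close}}H_j\ge\frac{\delta a|x|}2-L. \tag{D4}$$

### 4. Overtaking

Set $Q=\Lambda+L+2$, and choose an integer $M\ge4Q/(\alpha_AL\delta a)$. Group the segments into consecutive *windows* of $M$ segments each, leaving fewer than $M$ segments at the end. Call a window *rich* if its close segments contain at least $Q$ marked edges. If $\mathcal R$ is the number of rich windows, then

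$$\sum_{j\text{ close}}H_j\le ML(\mathcal R+1)+\frac{Qm}M.$$

The last term has mean at most $\delta a|x|/4$. By (D4), $\mathbb E\mathcal R\ge c'|x|$ for some $c'>0$ and all large $|x|$.

Call a rich window *successful* if $u=1$ on all its edges and $\tilde w^A=1$ on its last marked edge. The windows, their marks and their richness depend only on $(w^A,w^\circ,z)$, which is independent of $(u,\tilde w^A)$. Each rich window is therefore successful with conditional probability $\eta^{ML}\delta_A$. This is positive because $\alpha_{AB}>\alpha_A$.

Consider a successful window. Let $j$ be its first close segment, and suppose that $\tau_{y_j}^A\le s$ and $\tau_{y_j}^B\le s+D_j$. For a node $v$ further along $\gamma$, write $s(v)=s+T_A(y_j,v)$, so that $\tau_v^A\le s(v)$.

Let $(v,v')$ be the window's last marked edge, with $v$ lying $\ell$ steps after $y_j$. At least $Q-1$ slow edges lie between $y_j$ and $v$, so $s(v)\ge s+\ell+Q-1$. Process $B$ moves one edge per step along the window, and $D_j\le Q-2$. Hence

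$$\tau_{v'}^B\le s+(Q-2)+(\ell+1)\le s(v).$$

The additional clock in (2) now gives

$$\tau_{v'}^A\le s(v)+1\le s(v')-1,$$

where the last inequality holds because the edge is slow. Continue to the end $y$ of the window, using $w^A$ for $A$ and $u=1$ for $B$. Both processes reach $y$ by time $s(y)-1$. The hypothesis of (D3) thus holds at $y$ with the schedule advanced by one step.

Starting from $s=0$ at the origin, apply (D3) along $\gamma$ and take this gain in each successful window. Then $\tau_x^A$ is at most $T_A(0,x)$ minus the number of successful windows. Taking expectations,

$$\mathbb E\tau_x^A\le\mathbb ET_A(0,x)-\eta^{ML}\delta_A\,c'|x|,$$

which proves Proposition 8. ∎
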